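\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\ep}{\varepsilon}
\newcommand{\pc}{p_{\rm c}}
\newcommand{\pg}{p_{\rm g}}
\newcommand{\po}{p_{\rm o}}
\newcommand{\tpo}{\tilde p_{\rm o}}
\newcommand{\Vg}{V_{\rm g}}
\newcommand{\Vo}{V_{\rm o}}
\newcommand{\Vp}{V_{\rm p}}
\newcommand{\mg}{m_{\rm g}}
\newcommand{\mo}{m_{\rm o}}
\newcommand{\mpr}{m_{\rm p}}
\newcommand{\muo}{\mu_{\rm o}}
\newcommand{\Cgo}{C_{\rm go}}
\newcommand{\Dgo}{D_{\rm go}}
\newcommand{\Phig}{\Phi_{\rm g}}
\newcommand{\Phio}{\Phi_{\rm o}}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
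\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Robustness of Gradient Conjugate Priors Against Outliers\\
By Two Elementary Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the robustness theorem of Gurevich and
Stuke for gradient conjugate prior (GCP) networks. For Gaussian labels with a
fraction $\ep$ of outliers, the theorem says that a given equilibrium of the
learning dynamics determines the true mean up to $O(e^{-c/\ep})$ and, after an
explicit correction, the true variance up to $O(\ep^2)$. Our proof consists of a
chord inequality, a Cauchy--Schwarz estimate, and the local inversion of one map
of the plane. It treats the mean and the variance together and does not
distinguish distant outliers from widely spread ones. The same two inequalities
give the global uniqueness in the accompanying theorem on bifurcation from
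infinity, which we also prove in full. Of the original regularity assumptions on
the density of the outliers we keep only boundedness, and we show that the
robustness theorem is false if no regularity is assumed.
\end{abstract}

\section{Introduction}

A standard defense against wrong labels in regression is to fit Student's
t-distribution in place of a Gaussian~\cite{Lange89}. The GCP networks of Gurevich
and Stuke~\cite{GCP,GS} do so with a learned number of degrees of freedom. Their
robustness is studied in~\cite{GS} within Huber's model~\cite{Huber64}: at a fixed
input, the labels follow
\begin{equation}\label{eqHuber}
  \pc(y)=(1-\ep)\pg(y)+\ep\po(y),\qquad 0\le\ep<1 .
\end{equation}
The {\em ground truth} $\pg$ is Gaussian with mean $\mg$ and variance $\Vg$. The
{\em outliers distribution} $\po$ has mean $\mo$ and variance $\Vo$. From an
equilibrium of the learning dynamics one computes a {\em prognostic} mean $\mpr$
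and variance $\Vp$. The main result of~\cite{GS} (Theorems~4.1 and~4.2 there) is
that, with the equilibrium held fixed,
\begin{equation}\label{eqMain}
  \mg=\mpr+O\bigl(e^{-c/\ep}\bigr),\qquad \Vg=(1-b\ep)\Vp+O(\ep^2).
\end{equation}
A second result (Theorem~3.1 there) holds $\pg$ and $\po$ fixed instead and finds
a unique equilibrium, which arrives from infinity as $\ep$ becomes positive.

This paper makes three contributions. {\bf 1.} We prove both halves
of~\eqref{eqMain} by one short argument (Theorems~\ref{thMean} and~\ref{thVar}).
{\bf 2.} We prove the bifurcation theorem with the same two lemmas
(Theorem~\ref{thBif}). {\bf 3.} We show that~\eqref{eqMain} needs some regularity
of the outliers when $\Vo\to\infty$ (Proposition~\ref{prCounter}). The theorems
carry the same numbers as in~\cite{GS}, and Remarks~\ref{remBif}
and~\ref{remMain} compare the hypotheses. No result of~\cite{GCP} or~\cite{GS} is
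used in the proofs.

\subsection{Main idea}

For a real random variable $X$, put
\begin{equation}\label{eqSL}
  S(X):=\bbE\frac1{X-i}=\bbE\frac{X}{1+X^2}+i\,\bbE\frac1{1+X^2},\qquad
  L(X):=\bbE\ln(1+X^2).
\end{equation}
At an equilibrium, the rescaled residual has the same $S$ and the same $L$ as a
Student variable (Sec.~\ref{secMoments}). Now~\eqref{eqMain} follows in three
steps.
\begin{enumerate}
\item Since $|S|\le1$, the outliers change $S$ by $O(\ep)$. So $S$ alone
determines $\mg$ and $\Vg$ up to $O(\ep)$.
\item A Gaussian with the same $S$ as a Student variable has strictly smaller $L$
(Lemma~\ref{lGap}). The outliers must supply the difference, so their own $L$ is
of order $1/\ep$.
\item The outliers satisfy $|S|\le Ce^{-L/4}$ (Lemma~\ref{lSpread}). Their
contribution to $S$ is therefore exponentially small, and repeating step~1
gives~\eqref{eqMain}.
\end{enumerate}

\subsection{Related work}

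The only earlier proof known to us is that of~\cite[Appendices~B--D]{GS}. It
obtains~\eqref{eqMain} from four applications of the implicit function theorem.
Two concern the mean, for large $|\mo|$ and for large $\Vo$. The other two concern
the variance and use an ansatz for $\mo(\ep)$ with its exact exponential rate and
prefactor. Uniqueness of the equilibrium is obtained by separately excluding
$|m|\to\infty$ with bounded $\sigma$, $|m|\to\infty$ with $\sigma\to\infty$, and
$\sigma\to0$. Both parts depend on the ordering of two nullclines, which is
imported from~\cite[Theorem~3.2, item~1(c)]{GCP}. Here that ordering is proved in
one paragraph (Lemma~\ref{lGap}), the ansatz is not needed, and the three
exclusions are replaced by the single line~\eqref{eqApriori}.

We keep two ideas of~\cite{GS}. One is that the logarithmic equation pushes the
outliers exponentially far away. The other is the outline for the bifurcation
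theorem: the implicit function theorem at infinity, combined with compactness. The
chord argument in Lemma~\ref{lGap} is the classical crossing criterion of Karlin
and Novikoff~\cite{KarlinNovikoff63}. Complex notation for location and scale is
familiar from McCullagh's treatment of the Cauchy family~\cite{McCullagh96}. Hjort
\cite{Hjort94} expands the t-likelihood about the Gaussian in the reciprocal of
the degrees of freedom, and we use the same coordinate. The linearization in $\ep$
is an influence function calculation, cf.~Lucas~\cite{Lucas97}. Reading the
likelihood equations as a weighted mean and variance is standard
\cite{Lange89,Hasannasab19}. The latter paper also studies, for finite samples,
whether the fitted degrees of freedom escape to infinity.

\section{The GCP equilibria}

\subsection{Dynamical system}

A GCP network outputs the parameters $m,\nu,\alpha,\beta$ of a normal-gamma prior.
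Its predictive distribution depends only on $m\in\bbR$, $\alpha>0$, and
$\sigma=\beta(\nu+1)/\nu>0$. In the dynamical system of~\cite[Sec.~2.2]{GS}, the
derivatives $\dot m$, $-\dot\alpha$, $\dot\sigma$ are positive multiples of
\[
  F=\int\frac{z}{2\sigma+z^2}\,\pc\,dy,\qquad
  G=\int\ln\Bigl(1+\frac{z^2}{2\sigma}\Bigr)\pc\,dy-\ell_\alpha,\qquad
  H=\int\frac{\alpha z^2-\sigma}{2\sigma+z^2}\,\pc\,dy .
\]
Here $z=y-m$, $\ell_\alpha:=\Psi(\alpha+\frac12)-\Psi(\alpha)$, and
$\Psi=\Gamma'/\Gamma$. An {\em equilibrium} is a solution $(m,\alpha,\sigma)$ of
$F=G=H=0$.

\subsection{Moment form of the equations}\label{secMoments}

Let $X=(y-m)/\sqrt{2\sigma}$ with $y\sim\pc$, and let
$a_\alpha:=2\alpha/(2\alpha+1)$. Then
\[
  F=\frac{\re S(X)}{\sqrt{2\sigma}},\qquad G=L(X)-\ell_\alpha,\qquad
  H=\bigl(\alpha+\tfrac12\bigr)\bigl(a_\alpha-\im S(X)\bigr).
\]
Thus the equilibria are the solutions of
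\begin{equation}\label{eqMoments}
  S(X)=ia_\alpha,\qquad L(X)=\ell_\alpha .
\end{equation}
Let $T$ have the Student density
\begin{equation}\label{eqStudent}
  q(x)=\frac{(1+x^2)^{-\alpha-1/2}}{I(\alpha)},\qquad
  I(\alpha)=\frac{\sqrt\pi\,\Gamma(\alpha)}{\Gamma(\alpha+\frac12)} .
\end{equation}
Then $T$ also satisfies~\eqref{eqMoments}, because
$S(T)=iI(\alpha+1)/I(\alpha)$ and $L(T)=-I'(\alpha)/I(\alpha)$.

Throughout, $N$ is a standard Gaussian variable and
\[
  \Sigma(\mu,s):=S(\mu+sN),\qquad \mu\in\bbR,\ s\ge0 .
\]
The function $\im\Sigma(0,s)=\bbE(1+s^2N^2)^{-1}$ decreases strictly from $1$ to
$0$, so it equals $a_\alpha$ at exactly one point $s_\alpha>0$. Define $A(\alpha)$
by $s_\alpha^{-2}=2(\alpha-A(\alpha))$. This is the function of
\cite[Eq.~(7)]{GS}, and the prognostic mean and variance are
\begin{equation}\label{eqVp}
  \mpr:=m,\qquad \Vp:=\frac{\sigma}{\alpha-A(\alpha)}=2\sigma s_\alpha^2 .
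\end{equation}

\section{Bifurcation of the equilibrium from infinity}

In this section, $\pg$ and $\po$ are fixed and the equilibrium depends on $\ep$.
With $d=\mo-\mg$ and with $\muo^{(k)}$ the central moments of $\po$, the two
indicators of outliers from~\cite{GS} are
\begin{align*}
  \Cgo&:=d^4+6(\Vo-\Vg)d^2+3(\Vo-\Vg)^2+\muo^{(4)}-3\Vo^2+4\muo^{(3)}d,\\
  \Dgo&:=d^3+3(\Vo-\Vg)d+\muo^{(3)}.
\end{align*}

\begin{condition}\label{condBif}
The density $\po$ is bounded, its sixth moment is finite, and $\Cgo>0$.
\end{condition}

\begin{theorem}\label{thBif}
Under Condition~\ref{condBif}, each sufficiently small $\ep>0$ has exactly one
equilibrium $(m_\ep,\alpha_\ep,\sigma_\ep)\in\bbR\times(0,\infty)^2$. As
$\ep\to0$,
\begin{gather}
  m_\ep=\mg+(\mo-\mg)\ep-\frac{\Cgo\Dgo}{6\Vg^3}\ep^2+O(\ep^3),\label{eqBifM}\\
  \alpha_\ep=\frac{3\Vg^2}{\Cgo}\ep^{-1}+O(1),\qquad
  \sigma_\ep=\frac{3\Vg^3}{\Cgo}\ep^{-1}+O(1).\label{eqBifAS}
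\end{gather}
\end{theorem}

We prove this in Appendix~\ref{appBif}.

\begin{remark}\label{remBif}
The technical assumptions of~\cite[Appendix~B]{GS} include a finite sixth moment,
$\po\in C^1$, and $|\po'(y)|\le C/y^2$ for $|y|\ge1$. Then $\po'$ is integrable,
so $\po$ is bounded. The remainders in~\eqref{eqBifAS} appear in~\cite{GS} as
$O(\ep^{-2})$, evidently a misprint for the stronger $O(1)$.
\end{remark}

\section{Errors of the prognostic mean and variance}

Now $(m,\alpha,\sigma)$ is fixed, while $\mg,\Vg,\mo,\Vo$ depend on $\ep$. The
outliers are distributed as $\mo+\sqrt{\Vo}\,W$, where $W$ has a fixed
distribution $\tpo$ with mean $0$ and variance $1$.

\begin{condition}\label{condMain}
Either $\tpo$ has a bounded density, or $\Vo(\ep)$ stays bounded as $\ep\to0$.
\end{condition}

The exponential rate is given by
\begin{equation}\label{eqb0}
  b_0=b_0(\alpha):=\ell_\alpha-L(s_\alpha N),
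\end{equation}
which is positive by Lemma~\ref{lGap}.

\begin{theorem}\label{thMean}
Let Condition~\ref{condMain} hold, and let $F=G=H=0$ for all small $\ep>0$. Then
\[
  \mg=\mpr+O\bigl(\ep\,e^{-c/\ep}\bigr),\qquad c=b_0/4>0 .
\]
\end{theorem}

\begin{theorem}\label{thVar}
Let Condition~\ref{condMain} hold. For all small $\ep>0$, let $G=H=0$, and let
either $\mg=m$ or $F=0$. Then
\[
  \Vg=(1-b\ep)\Vp+O(\ep^2),
\]
where
\begin{equation}\label{eqb}
  b=\frac{2\alpha}{2\alpha+1}
  \left(\bbE\frac{(2\sigma/\Vp)N^2}{(2\sigma/\Vp+N^2)^2}\right)^{-1}
  =\frac{2\alpha}{A(\alpha)}>0 .
\end{equation}
\end{theorem}

Appendix~\ref{appMain} proves the two theorems together. The first expression
in~\eqref{eqb} is the definition of $b$ in~\cite[Appendix~D]{GS}. As observed
there, every $(\alpha,\sigma)$ does occur. The next statement records this and
supplies the root $\mg(\ep)$ whose existence is part of
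\cite[Theorem~4.1]{GS}.

\begin{proposition}\label{prExist}
Fix $(m,\alpha,\sigma)$, any $\tpo$, and the value of one of $\mo,\Vo$. For each
small $\ep>0$, the other of these two parameters and $\mg,\Vg$ can be chosen so
that $F=G=H=0$. They can also be chosen so that $\mg=m$ and $G=H=0$.
\end{proposition}

\begin{remark}\label{remMain}
In~\cite{GS}, one of $\mo,\Vo$ is assumed constant (for the mean, bounded).
Moreover, $\Vg$ is assumed bounded in Theorem~4.1, and $\mg=m$ in Theorem~4.2. The
introduction of~\cite{GS} refers to the assumptions in Remark~\ref{remBif} as its
restrictions on $\po$. Under those assumptions Condition~\ref{condMain} is
automatic, so our theorems contain the original ones without these extra
hypotheses.

The two theorems in~\cite{GS} are, however, worded for an ``arbitrary'' $\tpo$. For
bounded $\Vo$, we prove that wording too. For constant $\mo$ it is false, as the
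next proposition shows.
\end{remark}

\begin{proposition}\label{prCounter}
Let $m=\mo=0$, $\sigma=1/2$, and $\alpha>0$. There are an unbounded density $\tpo$,
a constant $c_1>0$, and solutions of $F=G=H=0$ with bounded $\Vg$ such that
$|\mg-\mpr|\ge c_1\ep^{5/2}$ for all small $\ep$. For another such density, there
are solutions with $\mg=m$ and $\Vg-(1-b\ep)\Vp\ge c_1\ep^{3/2}$.
\end{proposition}

Both propositions are proved in Appendix~\ref{appProps}.

\section{Conclusion}

The equilibria of the GCP dynamics match one bounded moment and one logarithmic
moment of a Student variable. A Gaussian cannot match both. With fixed outliers,
this sends the equilibrium to infinity as $\ep\to0$. With a fixed equilibrium, it
sends the outliers exponentially far away, where the bounded moment registers only
their total mass $\ep$. That mass leaves the mean unchanged and produces the
factor $1-b\ep$ in the variance.

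{\small
\begin{thebibliography}{10}

\bibitem{GCP} P.~Gurevich and H.~Stuke.
Gradient conjugate priors and multi-layer neural networks.
arXiv:1802.02643, 2018.

\bibitem{GS} P.~Gurevich and H.~Stuke.
Robustness against outliers for deep neural networks by gradient conjugate priors.
arXiv:1905.08464, 2019.

\bibitem{Hasannasab19} M.~Hasannasab, J.~Hertrich, F.~Laus, and G.~Steidl.
Alternatives to the EM algorithm for ML-estimation of location, scatter matrix and
degree of freedom of the Student-$t$ distribution. arXiv:1910.06623, 2019.

\bibitem{Hjort94} N.~L. Hjort.
The exact amount of t-ness that the normal model can tolerate.
{\em J. Amer. Statist. Assoc.}, 89:665--675, 1994. Also arXiv:2603.26862.

\bibitem{Huber64} P.~J. Huber.
Robust estimation of a location parameter.
{\em Ann. Math. Statist.}, 35:73--101, 1964.

\bibitem{KarlinNovikoff63} S.~Karlin and A.~Novikoff.
Generalized convex inequalities.
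{\em Pacific J. Math.}, 13:1251--1279, 1963.

\bibitem{Lange89} K.~L. Lange, R.~J.~A. Little, and J.~M.~G. Taylor.
Robust statistical modeling using the $t$ distribution.
{\em J. Amer. Statist. Assoc.}, 84:881--896, 1989.

\bibitem{Lucas97} A.~Lucas.
Robustness of the Student $t$ based M-estimator.
{\em Comm. Statist. Theory Methods}, 26:1165--1182, 1997.

\bibitem{McCullagh96} P.~McCullagh.
M\"obius transformation and Cauchy parameter estimation.
{\em Ann. Statist.}, 24:787--808, 1996.

\bibitem{DLMF} NIST Digital Library of Mathematical Functions, Sec.~5.9(ii).
\url{https://dlmf.nist.gov/5.9}.

\end{thebibliography}
}

\appendix

\section{Two auxiliary inequalities}

\subsection{A Gaussian cannot match both moments}

\begin{lemma}\label{lGap}
The real part of $\Sigma(\mu,s)$ has the sign of $\mu$. For each $\alpha>0$, the
only solution of $\Sigma(\mu,s)=ia_\alpha$ is $(0,s_\alpha)$, and
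$L(s_\alpha N)<\ell_\alpha$.
\end{lemma}

\begin{proof}
The first claim is clear for $s=0$. For $s>0$, let $p$ be the density of $\mu+sN$.
Then
\[
  \re\Sigma(\mu,s)=\int_0^\infty\frac{x}{1+x^2}\bigl(p(x)-p(-x)\bigr)\,dx,
\]
and the integrand has the sign of $\mu$. The second claim now follows from the
definition of $s_\alpha$.

Next, let $p$ be the density of $s_\alpha N$ and $q$ the density~\eqref{eqStudent}.
As a function of $x^2$,
\[
  \ln\frac{q(x)}{p(x)}=\frac{x^2}{2s_\alpha^2}
  -\bigl(\alpha+\tfrac12\bigr)\ln(1+x^2)+{\rm const}
\]
is strictly convex and tends to $+\infty$. It is negative somewhere, since $p$ and
$q$ have equal mass. Hence there are $0\le x_1<x_2<\infty$ such that $q-p$ is
negative for $|x|\in(x_1,x_2)$ and positive for $|x|\notin[x_1,x_2]$. Put
$w(x)=(1+x^2)^{-1}$, and let $k_0+k_1w$ be the line that meets the strictly convex
function $-\ln w$ at $w(x_1)$ and $w(x_2)$. Then $-\ln w(x)-k_0-k_1w(x)$ has the
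same sign as $q-p$ on both sets. Since $\int wq=a_\alpha=\int wp$,
\[
  0<\int(-\ln w-k_0-k_1w)(q-p)\,dx=L(T)-L(s_\alpha N)=\ell_\alpha-L(s_\alpha N).
  \qedhere
\]
\end{proof}

\subsection{A large logarithmic moment forces a small bounded moment}

\begin{lemma}\label{lSpread}
Let $Y=\mu+sW$, where $s\ge0$, $\bbE W=0$, and $\bbE W^2=1$. Let $M$ bound the
density of $W$, with $M=\infty$ if there is no bounded density. Put
$\kappa=\min(s,\pi M)$ and $R=\sqrt{1+\mu^2+s^2}$. Then
\[
  L(Y)\le2\ln R,\qquad
  |S(Y)|\le\frac{1+\sqrt{2\kappa}}{\sqrt R}
  \le\bigl(1+\sqrt{2\kappa}\bigr)e^{-L(Y)/4}.
\]
\end{lemma}

\begin{proof}
The first inequality is Jensen's, and it implies the last. For the middle one,
note that $s\,\bbE(1+Y^2)^{-1}\le\kappa$: the function $(1+x^2)^{-1}$ is at most
$1$ and has integral $\pi$, while for $s>0$ the density of $Y$ is at most $M/s$.
The triangle inequality applied to $(1,\mu,s)=(1,Y,0)+s(0,-W,1)$ gives
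$R\le|Y-i|+s\sqrt{1+W^2}$. Divide by $|Y-i|$, take expectations, and use the
Cauchy--Schwarz inequality:
\[
  R\,|S(Y)|\le1+s\sqrt{2\,\bbE(1+Y^2)^{-1}}\le1+\sqrt{2\kappa s}
  \le\bigl(1+\sqrt{2\kappa}\bigr)\sqrt R .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thBif}}\label{appBif}

The substitution $y\mapsto(y-\mg)/\sqrt{\Vg}$ transforms $m$ in the same way,
preserves $\alpha$, and divides $\sigma,\Cgo,\Dgo$ by $\Vg,\Vg^2,\Vg^{3/2}$. So we
may take $\mg=0$ and $\Vg=1$, in which case
\[
  \Cgo=\int(y^4-6y^2+3)\,\po\,dy,\qquad \Dgo=\int(y^3-3y)\,\po\,dy .
\]
We use the coordinates $P=(m,v,\theta)$, where $v=\sigma/\alpha$ and
$\theta=1/(2\alpha)$, and we put $P_0=(0,1,0)$. Gauss's formula
$\Psi(x)=\int_0^\infty\bigl(\frac{e^{-t}}t-\frac{e^{-xt}}{1-e^{-t}}\bigr)dt$ for
$x>0$, see~\cite{DLMF}, gives
\[
  \ell_\alpha=\int_0^\infty\frac{e^{-\alpha t}}{1+e^{-t/2}}\,dt
  =\theta\int_0^\infty e^{-r}\Bigl(1+\tanh\frac{\theta r}2\Bigr)dr .
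\]
After an integration by parts, the right-hand sides of~\eqref{eqMoments} are
expressed by
\begin{equation}\label{eqTheta}
  a_\alpha=\frac1{1+\theta},\qquad
  \ell_\alpha=\theta+\frac{\theta^2}2k(\theta),\qquad
  k(\theta):=\int_0^\infty\frac{e^{-r}\,dr}{\cosh^2(\theta r/2)} .
\end{equation}
The function $k$ is smooth, positive, and even, with $k(0)=1$.

\medskip
1. {\em All equilibria tend to $P_0$.} Take any sequence of equilibria with
$\ep\to0$. Write $X=\mu+sy$, where $y\sim\pc$, $s=(2\sigma)^{-1/2}$, and
$\mu=-sm$. The densities $\pc$ are uniformly bounded, and their means and
variances tend to $0$ and $1$. So Lemma~\ref{lSpread} applies to $X$ with bounded
$\kappa$ and $R^2=1+\bbE X^2$. With~\eqref{eqMoments} and~\eqref{eqTheta}, it gives
\begin{equation}\label{eqApriori}
  \frac{\sqrt R}{1+\sqrt{2\kappa}}\le\frac1{|S(X)|}=1+\theta\le1+L(X)\le1+2\ln R .
\end{equation}
Hence $R$ is bounded, and so are $\mu,s,\theta$. The outliers therefore contribute
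$O(\ep)$ to $S(X)$ and $L(X)$, and each limit point of $(\mu,s,\theta)$ satisfies
\[
  \Sigma(\mu,s)=\frac{i}{1+\theta},\qquad
  L(\mu+sN)=\theta+\frac{\theta^2}2k(\theta).
\]
Lemma~\ref{lGap} excludes $\theta>0$, and for $\theta=0$ the second equation forces
$\mu=s=0$. Thus $(\mu,s,\theta)\to0$ along the sequence.

The equations $F=H=0$ say that $m$ and $v$ are the mean and variance of the
probability density proportional to $\pc(y)/(1+(\mu+sy)^2)$. This function tends to
$\pg(y)$ pointwise and is at most $\pg(y)+\po(y)$. By dominated convergence,
$m\to0$ and $v\to1$.

\medskip
2. {\em There is exactly one equilibrium near $P_0$.} Put $u=(y-m)/\sqrt v$ and
\[
  \psi=\left(\frac{u}{1+\theta u^2},\quad\frac{u^2-1}{1+\theta u^2},\quad
  \int_0^1\frac{2tu^4\,dt}{(1+t\theta u^2)^2}-\frac2{1+\theta}-k(\theta)\right).
\]
Since $X^2=\theta u^2$, the integrals of $\psi_1$ and $\psi_2$ against $\pc$ are
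positive multiples of $F$ and $H$. If $H=0$, then
$\bbE\frac{X^2}{1+X^2}=\frac\theta{1+\theta}$. In that case, \eqref{eqTheta} and
the identity
\[
  \ln(1+x)=\frac{x}{1+x}+x^2\int_0^1\frac{t\,dt}{(1+tx)^2}
\]
at $x=X^2$ give $G=\frac{\theta^2}2\int\psi_3\,\pc\,dy$. So the equilibria are
exactly the solutions with $v,\theta>0$ of
\begin{equation}\label{eqPhi}
  (1-\ep)\Phig(P)+\ep\Phio(P)=0,\qquad
  \Phig:=\int\psi\,\pg\,dy,\quad\Phio:=\int\psi\,\po\,dy .
\end{equation}

For $P$ near $P_0$ with $\theta\ge0$, the function $\psi$ and its first derivatives
in $P$ are $O(1+y^6)$, and its higher derivatives grow polynomially in $y$. Hence
$\Phio$ is $C^1$ and $\Phig$ is smooth, up to the boundary $\theta=0$. On that
boundary,
\[
  \psi=(u,\ u^2-1,\ u^4-3),\qquad
  \partial_\theta\psi=\bigl(-u^3,\ u^2-u^4,\ 2-\tfrac43u^6\bigr).
\]
Using $\bbE N^4=3$ and $\bbE N^6=15$, we find
\begin{equation}\label{eqLinear}
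  \Phig(P)=-\bigl(m,\ (v-1)+2\theta,\ 6(v-1)+18\theta\bigr)+O(|P-P_0|^2).
\end{equation}
Extend both maps to $\theta<0$ by
$\Phi(m,v,\theta):=2\Phi(m,v,0)-\Phi(m,v,-\theta)$. They remain $C^1$, and
\eqref{eqLinear} remains valid. Its linear part is invertible. By the implicit
function theorem, for small $\ep$ Eq.~\eqref{eqPhi} has exactly one solution in a
fixed neighborhood of $P_0$, and this solution is $P=P_0+O(\ep)$. Consequently,
$\Phig(P)=-\ep\Phio(P_0)+O(\ep^2)$. Taking the first component, and the third
minus six times the second, we obtain
\begin{equation}\label{eqFirstOrder}
  m=\mo\ep+O(\ep^2),\qquad 6\theta=\Cgo\ep+O(\ep^2).
\end{equation}
As $\Cgo>0$, we have $\theta>0$, so the solution is an equilibrium. By part~1,
there is no other for small $\ep$. Since $\alpha=1/(2\theta)$, $\sigma=v\alpha$,
and $v=1+O(\ep)$, we get~\eqref{eqBifAS}.

\medskip
3. {\em The second-order term of the mean.} Put
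$\delta=\theta/v=\Cgo\ep/6+O(\ep^2)$. The equation $F=0$ reads
\[
  \int z\,\pc\,dy-\delta\int z^3\,\pc\,dy
  +\delta^2\int\frac{z^5}{1+\delta z^2}\,\pc\,dy=0 .
\]
The first integral equals $\mo\ep-m$. By~\eqref{eqFirstOrder}, the second equals
\[
  -3m+\ep\int y^3\po\,dy+O(\ep^2)=\Dgo\ep+O(\ep^2).
\]
The third is $O(\ep)$. Indeed, the outliers contribute $O(\ep)$, and the Gaussian
contributes $O(|m|)$ because $z^5/(1+\delta z^2)$ is odd with derivative between
$0$ and $5z^4$. This proves~\eqref{eqBifM}. \qed

\section{Proof of Theorems~\ref{thMean} and~\ref{thVar}}\label{appMain}

Write $a=a_\alpha$. After the substitution $y\mapsto(y-m)/\sqrt{2\sigma}$, the
ground truth becomes $\mu+sN$ and the outliers become $Y$, where
\[
  \mu=\frac{\mg-m}{\sqrt{2\sigma}},\qquad s=\sqrt{\frac{\Vg}{2\sigma}},\qquad
  Y=\frac{\mo-m+\sqrt{\Vo}\,W}{\sqrt{2\sigma}} .
\]
Equations~\eqref{eqMoments} take the form
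\begin{align}
  (1-\ep)\Sigma(\mu,s)+\ep S(Y)&=ia,\label{eqS}\\
  (1-\ep)L(\mu+sN)+\ep L(Y)&=\ell_\alpha.\label{eqL}
\end{align}
If $\mg=m$ is assumed in place of $F=0$, we have only the imaginary part
of~\eqref{eqS}, but then $\re\Sigma(\mu,s)=0$. Under either assumption,
\begin{equation}\label{eqDefect}
  \Bigl|\Sigma(\mu,s)-\frac{ia}{1-\ep}\Bigr|\le\frac{\ep}{1-\ep}\,|S(Y)| .
\end{equation}

\medskip
1. {\em The smooth map $\Sigma$ is invertible near $(0,s_\alpha)$.} Put
$Z=s_\alpha N$ and $J=\bbE\frac{Z^2}{(1+Z^2)^2}>0$. Odd functions of $Z$ have mean
zero, so at $(0,s_\alpha)$
\begin{equation}\label{eqJacobian}
  \partial_s\Sigma=-\frac{2iJ}{s_\alpha},\qquad
  \partial_\mu\Sigma=\bbE\frac{1-Z^2}{(1+Z^2)^2}=\frac{1-a}{s_\alpha^2}>0 .
\end{equation}
The last equality is the Gaussian integration by parts
$\bbE f'(Z)=s_\alpha^{-2}\,\bbE Zf(Z)$ for $f(x)=x/(1+x^2)$. The two derivatives
are linearly independent over $\bbR$. Hence $\Sigma$ has a smooth local inverse
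$\Sigma^{-1}$ with $\Sigma^{-1}(ia)=(0,s_\alpha)$. By Lemma~\ref{lGap}, it maps the
imaginary axis into the line $\mu=0$. Therefore,
\begin{equation}\label{eqsep}
  \Sigma^{-1}\Bigl(\frac{ia}{1-\ep}\Bigr)=(0,\hat s(\ep)),\qquad
  \hat s(\ep)=s_\alpha\Bigl(1-\frac{a}{2J}\,\ep\Bigr)+O(\ep^2).
\end{equation}

\medskip
2. {\em The ground truth is close to $(0,s_\alpha)$.} Since $|S(Y)|\le1$,
inequality~\eqref{eqDefect} gives $\Sigma(\mu,s)\to ia\ne0$. By
Lemma~\ref{lSpread} applied to $\mu+sN$, the pair $(\mu,s)$ stays bounded. By
Lemma~\ref{lGap}, its only limit point is $(0,s_\alpha)$. So for small $\ep$ we may
apply $\Sigma^{-1}$ in~\eqref{eqDefect}, which yields
\begin{equation}\label{eqKey}
  (\mu,s)=(0,\hat s(\ep))+O\bigl(\ep\,|S(Y)|\bigr).
\end{equation}
In particular, $(\mu,s)=(0,s_\alpha)+O(\ep)$. As $\ln(1+x^2)$ is Lipschitz,
\eqref{eqL} and~\eqref{eqb0} give
\begin{equation}\label{eqLY}
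  \ep L(Y)=b_0+O(\ep).
\end{equation}

\medskip
3. {\em The error in~\eqref{eqKey} is exponentially small.}
Condition~\ref{condMain} bounds the constant $\kappa$ in Lemma~\ref{lSpread} for
$Y$. Hence~\eqref{eqLY} implies $|S(Y)|=O(e^{-b_0/(4\ep)})$, where $b_0>0$ by
Lemma~\ref{lGap}. The first coordinate of~\eqref{eqKey} is now
Theorem~\ref{thMean}. The second coordinate, with~\eqref{eqVp} and~\eqref{eqsep},
gives
\[
  \frac{\Vg}{\Vp}=\frac{s^2}{s_\alpha^2}=1-\frac aJ\,\ep+O(\ep^2).
\]
Since $2\sigma/\Vp=s_\alpha^{-2}$, the ratio $a/J$ is the first expression
in~\eqref{eqb}. Finally, the last equality in~\eqref{eqJacobian} reads
$a-2J=2(\alpha-A(\alpha))/(2\alpha+1)$. Thus $J=A(\alpha)/(2\alpha+1)$ and
$a/J=2\alpha/A(\alpha)$.\footnote{This value of $J$ is equivalent to the
differential equation for $A(\alpha)$ in~\cite[Lemma~3.1]{GCP}.} This proves
Theorem~\ref{thVar}. \qed

\section{Proof of Propositions~\ref{prExist} and~\ref{prCounter}}\label{appProps}

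We keep the notation of Appendix~\ref{appMain}. Its parts~1 and~2 do not use
Condition~\ref{condMain}.

\subsection{Every equilibrium occurs}

For small $\ep$ and arbitrary $\mo,\Vo$, define $\mg,\Vg$ by
\[
  (\mu,s):=\Sigma^{-1}\Bigl(\frac{ia-\ep S(Y)}{1-\ep}\Bigr).
\]
Then $F=H=0$. Because $|S(Y)|\le1$, the admissible range of $\ep$ and the estimate
$(\mu,s)=(0,s_\alpha)+O(\ep)$ are uniform in $\mo,\Vo$. Thus $G$ is a continuous
function of $(\mo,\Vo)$, and $G=\ep L(Y)-b_0+O(\ep)$ uniformly. At any fixed pair
$(\mo,\Vo)$, it is negative for small $\ep$. For fixed $\ep$, it tends to $+\infty$
when either parameter does, by Fatou's lemma. Hence it vanishes for some value of
the free parameter. To obtain $\mg=m$ and $G=H=0$, replace $S(Y)$ by $i\im S(Y)$ in
the definition of $(\mu,s)$. \qed

\subsection{Counterexamples with unbounded densities}

Let $\eta=e^{-16}$, and put
\[
  \tpo(w)=\frac1{w\,(\ln(1/w))^{3/2}}\quad(0<w<\eta),\qquad
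  \tpo(w)=0\quad(-\eta<w\le0).
\]
This accounts for mass $1/2$. Spread the remaining mass outside $(-\eta,\eta)$ so
that the mean is $0$ and the variance is $1$. Take the solutions of $F=G=H=0$ from
Proposition~\ref{prExist} with $m=\mo=0$ and $2\sigma=1$. Then $\mu=\mg$,
$s^2=\Vg\to\Vp$, and $Y=rW$ with $r=\sqrt{\Vo}$. From~\eqref{eqLY} and
$\ln(\eta r)\le L(Y)\le\ln(1+r^2)$, we see that $r\to\infty$ and
$\ln r=O(1/\ep)$. Therefore, for some $c_2>0$ and all small $\ep$,
\begin{align*}
  \re S(Y)&\ge\frac25\,\bbP(1<Y<2)-\frac1{\eta r}
  \ge\frac{2\ln2}{5(\ln r)^{3/2}}-\frac1{\eta r}\ge c_2\,\ep^{3/2},\\
  \im S(Y)&\ge\frac12\,\bbP(|Y|<1)=\frac1{(\ln r)^{1/2}}\ge c_2\,\ep^{1/2}.
\end{align*}
The function $x/(1+x^2)$ is odd and $1$-Lipschitz. So~\eqref{eqS} gives
\[
  |\mg|\ge|\re\Sigma(\mu,s)|\ge\ep\re S(Y)\ge c_2\,\ep^{5/2}.
\]

For the variance, repeat the construction with the density
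$\frac12(\tpo(w)+\tpo(-w))$. The bounds for $r$ and $\im S(Y)$ still hold, since
they involve only $|W|$. Now $\re S(Y)=0$, so $\mu=0$ by Lemma~\ref{lGap}. By
\eqref{eqS} and~\eqref{eqsep},
\[
  \im\Sigma(0,\hat s(\ep))-\im\Sigma(0,s)=\frac{\ep}{1-\ep}\im S(Y)
  \ge c_2\,\ep^{3/2}.
\]
As $\im\Sigma(0,\cdot)$ is decreasing and $1$-Lipschitz,
$s\ge\hat s(\ep)+c_2\ep^{3/2}$. Squaring and using
$\hat s(\ep)^2=(1-b\ep)\Vp+O(\ep^2)$ gives the second claim. \qed

\end{document}
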